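# The Complexity of Extrapolating Elementary Sequences of Bounded Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laird and Saul showed that elementary streams of bounded delay can be extrapolated in polynomial time over freely generated types. They left open the complexity for strings, lists and natural numbers, where their algorithm is exponential. We show that at delay 2, the least delay of a non-constant stream, the dividing line is multiplication rather than free generation.

Over the naturals the problem is cryptographically intractable. If factoring Blum integers is hard, then for a suitable random stream of delay 2 no efficient algorithm predicts even one of the first polynomially many terms, except with negligible probability. The stream uses only positive integers, addition and multiplication, and all its equations may be disclosed. Only some initial values are hidden.

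Over strings and lists we give a polynomial-time algorithm that makes polynomially many mistakes at delay 2. It applies the Method of Differences to positions within the examples. At every larger fixed delay it makes polynomially many mistakes in quasi-polynomial time.

## 1 Introduction

Here are two puzzles:

b, bab, babaab, babaabaaab, …

2, 6, 20, 72, 272, …

Each is solved by taking its terms apart. Counting from zero, the $n$th string is the previous one followed by $a^nb$, and the $n$th number is $2^n$ times $2^n+1$. In the language of Laird and Saul [10], both streams have delay 2.

Taking the terms apart is also the difficulty. A pair splits in one way only, but a string or a number splits in many, and the splits must be coordinated across the examples. Laird and Saul accordingly named the lack of free generation as a source of exponential cost. They also asked whether hardness results from PAC learning have any bearing on extrapolation.

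Our answers are these.

1. **Integer puzzles are inherently hard.** Streams of delay 2 over the positive integers can carry any function computed by formulas of logarithmic depth, while revealing nothing else about it (Theorem 11). They are therefore unpredictable under standard cryptographic assumptions (Theorem 12).

2. **String puzzles are not.** The places where successive strings must be cut form integer sequences. Either these satisfy a short difference equation, or the examples grow so fast that a search is affordable. This yields a polynomial-time algorithm at delay 2 and a quasi-polynomial one at every fixed delay (Theorem 8).

Together with the classical algorithm for linear recurrences, this determines the complexity at delay 2 for each basic type in [10].

## 2 Related Work

Elementary streams were introduced in [10] and studied further in [11]. Linear recurrences are extrapolated by the Berlekamp–Massey algorithm [13]. Boyar [4] and Krawczyk [9] predict recurrences that are linear combinations of polynomially many known functions. A short elementary description can expand into exponentially many monomials, so those methods do not cover it.

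That cryptography limits learning is an idea of Goldreich, Goldwasser and Micali [6] and of Kearns and Valiant [7]. Given subtraction and unrestricted recursion, it is easy to make a recurrence evaluate Boolean formulas; see Clemente et al. [5]. Here there is no subtraction and no multiplication by zero, and at delay 2 no stream can even oscillate. Section 6 overcomes these restrictions. It borrows the classical device of writing a signed quantity as a difference of two positive ones.

String streams are closely related to L-systems, whose inference is surveyed in [3]. The analysis of growth by cycles in Section 5.3 is standard in that theory [16]. Kosoy [8] predicts repetitive sequences one letter at a time, whereas we must predict each whole string before seeing any of it.

Our algorithm uses the halving method [2, 12], carried out on the paths of a graph as in [17]. Its hypotheses resemble Lempel–Ziv parses [18]. Pitt [15] observed that long inputs can pay for exhaustive search, and we use this for exponentially growing streams.

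## 3 Data Types and Structures

### 3.1 Types

We consider four types:

- pairs, with **cons**;
- strings, with concatenation;
- lists, with **cons** and **apnd**;
- naturals, with $+$ and $\times$.

The alphabet of atoms is finite and fixed. Our algorithm permits the empty string. Our hard streams use only positive integers, so they respect the ban in [10] on multiplying by zero. Numbers are written in binary, and $|x|$ is the length of $x$.

### 3.2 Streams

We draw the proper elementary definitions of [10] as trees.

**Definition 1** A *description* is a finite ordered tree in which each node $v$ denotes a stream $v_0,v_1,\dots$. There are four kinds of node:

- a *constant* leaf with a generator $c$, where $v_n=c$;
- a *functional* node with constructor $f$ and children $u,w$, where $v_n=f(u_n,w_n)$;
- an *initial-value* node $\langle c\mid w\rangle$ with child $w$, where $v_0=c$ and $v_{n+1}=w_n$;
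- an *equality* leaf whose target is an ancestor $u$, where $v_n=u_n$.

The *level* $\ell(v)$ is the number of initial-value nodes strictly above $v$. An equality leaf $e$ with target $u$ has *lag* $\ell(e)-\ell(u)$, which must be positive. The *delay* is one more than the largest level. The *size* is the number of nodes plus the total length of the initial values. The root denotes the described stream $x$.

**Example:** The first puzzle is
$$X=Y\cdot Z,\qquad Y=\langle\varepsilon\mid X\rangle,\qquad Z=\langle b\mid a\cdot Z\rangle .$$

**Definition 2** An *extrapolator* reads $x_0,\dots,x_{n-1}$ and guesses $x_n$, for $n=0,1,\dots$. A wrong guess is a *mistake*. Its time per guess is measured against the total size of the examples,
$$N=\sum_{t<n}(|x_t|+1).$$

Throughout, $s\ge2$ bounds the size of a description of $x$. Our extrapolators are not told $s$.

## 4 The Extrapolation Algorithm

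In Sections 4 and 5 the type is *string* and the delay is at most a fixed $k\ge2$. Implied constants depend on $k$ and the alphabet. We write $w[i,j)$ for the factor of $w$ at positions $i,\dots,j-1$.

### 4.1 Copy Schemes

**Definition 3** Let $\mathcal P$ be a finite set of sequences of natural numbers that contains the zero sequence. A *piece* is a triple $(\alpha,\beta,L)$ with $\alpha,\beta\in\mathcal P$. The label $L$ is a letter, the empty string, or a pair $(\gamma,p)$ with $\gamma\in\mathcal P$ and $1\le p<k$.

At time $t\ge k-1$ the output of the piece is $L$ in the first two cases. In the third it is
$$x_{t-p}\bigl[\gamma(t-p),\ \gamma(t-p)+\beta(t)-\alpha(t)\bigr).$$
The piece is *defined* at $t$ if its output exists and has length $\beta(t)-\alpha(t)$. It is *correct* at $t$ if the output also equals $x_t[\alpha(t),\beta(t))$.

A *scheme* of length $\sigma$ is a list of pieces
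$$(\alpha_0,\alpha_1,L_1),\ \dots,\ (\alpha_{\sigma-1},\alpha_\sigma,L_\sigma),\qquad \alpha_0=0 .$$
It *survives* at time $n$ if both of the following hold:

- its pieces are defined at $n$;
- for every $k-1\le t<n$, its pieces are correct at $t$ and $\alpha_\sigma(t)=|x_t|$.

Its guess is the concatenation of its outputs at time $n$.

Survival at time $n$ depends only on $x_0,\dots,x_{n-1}$.

**Example:** The first puzzle has a scheme with cuts
$$0,\qquad \tbinom{t+1}2,\qquad \tbinom{t+1}2+1,\qquad \tbinom{t+2}2 .$$
It copies $x_{t-1}$, writes $a$, and copies the last $t$ letters of $x_{t-1}$.

The routine *VOTE*$(\mathcal P,\sigma)$ polls the surviving schemes of length $\sigma$. It takes the majority length of their guesses, and then the majority letter at each position. If some majority is lacking, it guesses arbitrarily.

### 4.2 Position Families

For a node $v$ of a description, put
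$$\pi_v(t)=\sum_w|w_{t-\ell(w)}| .$$
Here $w$ ranges over the left siblings of $v$ and of its ancestors, and terms with a negative index are zero. The *position sequences* of the description are the $\pi_v$ and the sequence $t\mapsto|x_t|$.

For $\sigma\ge2$, let $\mathcal P(\sigma,\infty)$ contain the position sequences of all descriptions of delay at most $k$ and size at most $\sigma$.

For $0\le\rho\le\sigma$, a *basic term of rank $\rho$* is a power series
$$\frac{z^j}{(1-z^{p_1})\cdots(1-z^{p_a})},\qquad 0\le j<3k,\quad 0\le a\le\rho+1,\quad 1\le p_i<k .$$
Let $\mathcal P(\sigma,\rho)$ contain the coefficient sequences of all sums of at most $\sigma^2$ such terms. These sequences vanish after repeated differencing at strides less than $k$.

**Lemma 4** There is a constant $C$ such that $|\mathcal P(\sigma,\rho)|\le B(\sigma,\rho)$, where $B(\sigma,\infty)=\sigma^{C\sigma}$ and, for finite $\rho$,
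$$B(\sigma,\rho)=\begin{cases}\sigma^{C(\rho+1)}&\text{if }k=2,\\(2^\rho\sigma)^{C(\rho+1)}&\text{if }k>2.\end{cases}$$
Each family can be listed, with the first $n$ values of its members, in time polynomial in $B(\sigma,\rho)$, $\sigma$ and $n$.

PROOF: There are $\sigma^{O(\sigma)}$ descriptions of size at most $\sigma$, and their position sequences are computed by integer linear recurrences. This settles $\rho=\infty$.

If $k=2$, there are only $6(\rho+2)$ basic terms, and each is used at most $\sigma^2$ times.

In general, multiply by $\prod_{p<k}(1-z^p)^{\rho+1}$. A sum of at most $\sigma^2$ basic terms becomes an integer polynomial of degree $O(\rho+1)$, with coefficients at most $\sigma^22^{k(\rho+1)}$ in absolute value. Counting these polynomials gives the bound. To list the family, add one basic term at a time and discard duplicate polynomials. ∎

### 4.3 The Main Loop

Call each routine *VOTE*$(\mathcal P(\sigma,\rho),\sigma)$ an *expert*. Number the experts $1,2,\dots$ in order of increasing $\sigma$. The *score* of an expert is initially its number.

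The algorithm has an increasing budget function $T$. To guess $x_n$:

1. Find the *affordable* experts, those with $\sigma\le n$ and $B(\sigma,\rho)\le T(N)$.
2. Follow an affordable expert of least score. If there is none, or if $n<k$, guess arbitrarily.
3. If the expert followed makes a mistake, increase its score by one.

## 5 Analysis

### 5.1 Soundness

**Lemma 5** [SOUNDNESS] *VOTE*$(\mathcal P,\sigma)$ runs in time polynomial in $|\mathcal P|$, $\sigma$, $N$ and the lengths of the position values it uses. If some scheme survives at all times, *VOTE* makes $O(\sigma\log(2|\mathcal P|))$ mistakes.

PROOF: Form a graph with $\sigma+1$ layers, each a copy of $\mathcal P$. Join consecutive layers by the pieces that are defined now and were correct at all earlier times. The surviving schemes are the paths from the zero sequence in the first layer to a sequence in the last layer that matches the past lengths.

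Count these paths forward and backward by dynamic programming. This gives the number ending at each vertex and the number through each edge. A guess has length at most $\sigma N$, and each of its positions is written by exactly one piece. So all the votes are sums of these counts.

If more than half of the survivors guess $x_n$, then $x_n$ wins every vote. A mistake therefore eliminates at least half of the survivors. Initially there are at most $O(|\mathcal P|^2)^\sigma$ schemes. ∎

### 5.2 Completeness

**Lemma 6** [COMPLETENESS] Suppose $\mathcal P$ contains the position sequences of a description of $x$ with delay at most $k$ and size at most $\sigma$. Then some scheme of length $\sigma$ survives at all times.

PROOF: For $t\ge\ell(v)$, the word $v_{t-\ell(v)}$ occurs in $x_t$ at position $\pi_v(t)$. This follows by induction down the tree. A concatenation divides its occurrence between its children, and an initial-value node $v$ passes its occurrence to its child when $t>\ell(v)$.

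For $t\ge k-1$, the occurrences belonging to the leaves therefore tile $x_t$ from left to right. A constant leaf gives a constant piece. An equality leaf $e$ with target $u$ and lag $p$ satisfies
$$e_{t-\ell(e)}=u_{(t-p)-\ell(u)},$$
so it gives a piece labelled $(\pi_u,p)$. Pad with empty pieces to reach length $\sigma$. ∎

### 5.3 Growth

The next lemma shows that whenever the required family is large, so are the examples.

**Lemma 7** [GROWTH] If $x$ has a description of delay at most $k$ and size at most $s$, then one of the following holds.

1. The lengths $|x_n|$ are not polynomially bounded, and $N\ge s^s$ whenever $n\ge2ks^2$.
2. The lengths are polynomially bounded. For some $\rho\le s$, the family $\mathcal P(s,\rho)$ contains the position sequences of such a description. If $\rho\ge1$, then for $n>k$,
$$N\ge\Bigl(\frac{n-k}{k\rho}\Bigr)^{\rho}.$$

PROOF: First replace each maximal subtree whose stream is always empty by the constant $\varepsilon$.

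Direct the tree edges downward, and add an edge from each equality leaf to its target. Give weight 1 to edges leaving initial-value nodes and weight 0 to the others. Each equality leaf closes a *loop*, consisting of its new edge and the tree path from its target. The weight of the loop is the lag. Every closed walk has positive weight.

Let $G_v=\sum_n|v_n|z^n$. Unfolding Definition 1 expresses $G_v$ as a sum over the letter occurrences in the description, and over all walks from $v$ to the node holding that letter. A walk of weight $j$ contributes $z^j$ if the letter is in an initial value, and $z^j/(1-z)$ if it is a constant leaf.

*Case: two loops share a node $v$.* Let their lags be $p$ and $q$. A walk from $v$ may begin with either loop, and the two choices give different walks. Hence
$$|v_m|\ge|v_{m-p}|+|v_{m-q}| .$$
The partial sums $S(m)=\sum_{i\le m}|v_i|$ thus satisfy $S(m)\ge2S(m-k)$.

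The stream $v$ is not always empty, so some simple path from $v$ reaches a letter. This gives $S(s)\ge1$. Since $v_i$ occurs in $x_{i+\ell(v)}$, we have $N\ge S(n-k)$, and so $N$ grows exponentially. If $n\ge2ks^2$, then $n-k\ge s+ks^2$, and $N\ge2^{s^2}\ge s^s$.

*Case: the loops are pairwise disjoint.* Let $\rho$ be the largest number of loops that meet a tree path from the root to a node holding a letter, or 0 if there is no letter.

Contracting the loops leaves a tree directed away from its root. So there is at most one simple path from $v$ to a given node holding a letter. Every walk to that node is this path with some full turns added around each loop it meets, and there are at most $\rho$ such loops.

The simple path consists of an arc of the loop containing $v$, if there is one, followed by a downward path. Its weight is at most $2(k-1)$. Each letter therefore contributes at most one basic term of rank $\rho$ to $z^{\ell(v)}G_v$. A position sequence adds at most $s$ such series, so it lies in $\mathcal P(s,\rho)$. In particular, the lengths are polynomially bounded.

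Finally, take a path from the root that attains $\rho$. Its weight is less than $k$. Add between $0$ and $(n-k)/(k\rho)$ turns around each of its loops. The resulting walks are distinct and have weight less than $n$, which gives the bound on $N$. ∎

### 5.4 Correctness and Complexity

Let $r$ be the least natural number with $|x_n|=O(n^r)$. Put $r=0$ if there is none.

**Theorem 8** [EXTRAPOLATION] Fix $k\ge2$. For string streams with a description of delay at most $k$ and size at most $s$, there are deterministic extrapolators with the following guarantees.

- (a) If $k=2$: time $N^{O(1)}$ and $s^{O(1)}$ mistakes.
- (b) For every $k$: time $N^{O(\log N)}$ and $s^{O(1)}$ mistakes.
- (c) For every $k$: time $N^{O(1)}$ and $(2^rs)^{O(1)}$ mistakes.

PROOF: Take $T(N)=N^{2C}$ for (a) and (c), and $T(N)=N^{C(3+\log_2N)}$ for (b). Since $n\le N$, Lemmas 4 and 5 give the time bounds.

Call the expert with parameters $(s,\infty)$ *good* in case 1 of Lemma 7, and the expert with parameters $(s,\rho)$ good in case 2. Its number is $I=O(s^2)$. By Lemmas 4, 5 and 6, it makes at most $M=O(s^3)$ mistakes.

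Suppose the good expert is affordable from time $n_0\ge k$ on. From then on, the expert followed has score at most $I+M$. At most $I+M$ experts can have such a score, and each can be charged at most $I+M$ times. The total number of mistakes is at most
$$n_0+(I+M)^2 .$$

It remains to bound $n_0$. In case 1, $n_0=2ks^2$ suffices for all three budgets.

In case 2, $n\ge2ks^2$ implies $N\ge s^\rho$ and $N\ge s$. Hence $s^{C(\rho+1)}\le N^{2C}$, which proves (a). Also $2^\rho\le N$, so
$$2^{C\rho(\rho+1)}\le N^{C(1+\log_2N)},$$
which proves (b).

For (c), take $n_0=2ks^22^\rho$. Then $N$ is at least $(2^\rho s)^\rho$ and at least $2^\rho s$, so $B(s,\rho)\le N^{2C}$. Comparing $N=\Omega(n^\rho)$ with $N=O(n^{r+1})$ gives $\rho\le r+1$. ∎

### 5.5 Analysis for Other Types

Theorem 8 also holds for lists and pairs. Write an atom as a letter and **nil** as the empty string. Write $\mathbf{cons}(u,w)$ as the code of $u$ in parentheses, followed by the code of $w$. This encoding is injective and turns **apnd** into concatenation. It preserves the delay and changes sizes by a constant factor.

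Over the naturals with addition alone, a description is an affine system in at most $s$ variables. Its stream satisfies a linear recurrence of order at most $s+1$. The Berlekamp–Massey algorithm [13] is then exact after $2s+2$ examples, whatever the delay.

## 6 Multiplication and Unpredictability

### 6.1 Motivation

To evaluate a Boolean formula on a new input at each step, a stream needs a clock, such as the residues of $n$ modulo small primes. It must also conceal the intermediate results, although the learner sees the entire integer $x_n$.

At delay 2 even the clock seems out of reach. Over the positive integers, an initial-value node $Y$ can refer only to itself and to its ancestors, whose values are at least its own. So either $Y_{n+1}\ge Y_n$ for all $n$, or $Y$ is constant after its first term. Every such stream is thus nondecreasing from $n=1$ on.

We shall build increasing streams whose *differences* rotate. We then compute with these differences without ever subtracting.

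### 6.2 A Clock of Delay Two

Let $p\ge3$ be odd, and let $\eta$ range over the $p$th roots of unity other than 1. Define
$$\mu_\eta=\frac{p\eta}{\eta-1},\qquad T_j(n)=\sum_\eta\eta^j\mu_\eta^n ,$$
with $j$ taken modulo $p$.

**Lemma 9** [CLOCK] Each $T_j$ is the difference of two streams of positive integers. Both have descriptions of delay 2 and size $O(p^2)$ that use only addition, with initial values less than $4p$.

PROOF: For $0\le i<p$, consider the equations
$$S_i=Y_i+S_{i+1},\qquad Y_i=\langle y_i\mid pS_i+iS_0\rangle ,$$
where $S_{p-1}$ is the node $Y_{p-1}$ itself. The multiples are written as repeated sums of equality leaves. Both $S_i$ and $S_0$ are ancestors of the tail of $Y_i$, so this is a description of $S_0$ with delay 2 and $O(p^2)$ nodes.

For the moment let the $y_i$ be arbitrary integers. Pass to generating functions, and put
$$\xi=\frac1{1-pz},\qquad y(\xi)=\sum_{i<p}y_i\xi^i,\qquad \Phi(\xi)=\sum_{i<p}\xi^i .$$
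With $S_p=0$, the equations become $S_i=\xi(y_i+izS_0+S_{i+1})$. Since $z\xi=(\xi-1)/p$, substitution gives
$$S_0\cdot\Bigl(p-(\xi-1)\sum_{i<p}i\xi^i\Bigr)=p\,\xi\,y(\xi).$$
The factor in parentheses equals $(p-(p-1)\xi)\,\Phi(\xi)$.

For $1\le j\le p$, let $R$ be the remainder of $-\xi^{j-1}$ modulo $\Phi$. It has degree at most $p-2$ and coefficients in $\{0,\pm1\}$. Choose
$$y(\xi)=(p-(p-1)\xi)\,R(\xi),$$
so that $|y_i|<2p$ and $S_0=p\xi R(\xi)/\Phi(\xi)$. We have
$$\Phi'(\eta)=\frac p{\eta(\eta-1)},\qquad \frac\xi{\xi-\eta}=\frac1{(1-\eta)(1-\mu_\eta z)} .$$
Partial fractions now give
$$S_0=\sum_\eta\frac{-\eta R(\eta)}{1-\mu_\eta z}=\sum_\eta\frac{\eta^j}{1-\mu_\eta z},$$
which is the generating function of $T_j$.

By linearity, $T_j$ is the stream with initial values $y_i+2p$ minus the stream with all initial values $2p$. Both are positive. ∎

**Example:** For $p=3$ and $j=1$ we get $y=(-3,2,0)$, and $T_1$ begins $-1,0,3$.

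**Lemma 10** For $0\le a<2p$, the integer
$$D_a(n)=\sum_{j=1}^p\bigl(T_j(n)-(-1)^aT_{-a-j}(n)\bigr)^2$$
is zero if $n\equiv a\pmod{2p}$, and positive otherwise.

PROOF: We have $\mu_{1/\eta}=-\mu_\eta/\eta$. Replacing $\eta$ by $1/\eta$ in the sum for $T_{-a-j}$ gives
$$T_j(n)-(-1)^aT_{-a-j}(n)=\sum_\eta\eta^j\mu_\eta^n\bigl(1-(-\eta)^{a-n}\bigr).$$
By the Vandermonde determinant, these all vanish exactly when $(-\eta)^{a-n}=1$ for every $\eta$. Since $p$ is odd, this holds exactly when $2p$ divides $a-n$. ∎

### 6.3 Simulating Formulas

Given $m$, take as many of the first odd primes $p_1,\dots,p_d$ as possible subject to $\sum 2p_i\le m$. For large $m$ we have $d\ge m^{1/3}$.

Let $c(n)\in\{0,1\}^m$ list the truth values of $n\equiv a\pmod{2p_i}$, for all $i\le d$ and $0\le a<2p_i$, padded with zeros. By the Chinese remainder theorem, $c$ is injective on $0\le n<2^d$.

**Theorem 11** [SIMULATION] Let $f(K,u)$ be a $\lambda$-bit integer, where $K$ is a bit string and $u\in\{0,1\}^m$. Suppose its bits are given by formulas of depth at most $h$ over binary AND and NOT.

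In time polynomial in $2^h$, $m$ and $\lambda$, one can construct a description of delay 2 over the positive integers with the following properties. Some initial values have the form $1+K_i$ or $2-K_i$, and nothing else depends on $K$. The described stream is
$$x_n=A_n+B_n\,f(K,c(n)),$$
where $A_n$ and $B_n>0$ are integers independent of $K$. They can be computed in time polynomial in $n$, $2^h$, $m$ and $\lambda$.

PROOF: A *signed formula* has binary gates $+,-,\times$. Its leaves are the constant 1, the sequences $T_j$ for the primes $p_i$, and the signs $\epsilon_i=2K_i-1$. We first express $f$ by signed formulas, and then remove the subtractions.

*Step 1.* Say that a pair $(U,V)$ of signed formulas *represents* a quantity $b(K,n)$ if $V$ contains no signs, $V>0$ for all $n$, and $U=bV$.

By Lemma 10, the truth value of $n\equiv a\pmod{2p}$ is represented by
$$U=\prod_{a'\ne a}D_{a'},\qquad V=\sum_{a''}\ \prod_{a'\ne a''}D_{a'} .$$
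These formulas have depth $O(\log p)$. The bit $K_i$ is represented by $(1+\epsilon_i,\ 1+1)$. The constants 0 and 1 are represented by $(1-1,\ 1)$ and $(1,1)$.

If $(U,V)$ represents $b$ and $(U',V')$ represents $b'$, then

- $(V-U,\ V)$ represents $1-b$;
- $(UU',\ VV')$ represents $bb'$;
- $(UV'+U'V,\ VV')$ represents $b+b'$.

Each operation adds at most 2 to the depth. Use the first two to evaluate the Boolean formulas. Then combine the output bits with their powers of two, using balanced sums and products. This gives a representation $(U,V)$ of $f(K,c(n))$ with depth $H=O(h+\log(m\lambda))$.

*Step 2.* To each subformula of $U$ assign two positive streams $(P,Q)$ whose difference is its value. At the leaves:

- for $T_j$, use the two streams of Lemma 9;
- for 1, use $(1+1,\ 1)$;
- for $\epsilon_i$, use the constant streams $P=\langle1+K_i\mid P\rangle$ and $Q=\langle2-K_i\mid Q\rangle$.

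At a gate whose inputs have pairs $(P,Q)$ and $(P',Q')$, use the following table.

| Gate | First stream | Second stream |
|---|---|---|
| sum | $P+P'$ | $Q+Q'$ |
| difference | $P+Q'$ | $Q+P'$ |
| product | $PP'+QQ'$ | $PQ'+QP'$ |

Call $P+Q$ the *mass* of the subformula. At every leaf the mass is independent of $K$; for a sign it is 3. Masses add at sum and difference gates, and multiply at product gates. So every mass is independent of $K$.

Let $(P,Q)$ be the pair assigned to $U$, and take $x=P+P$. Then
$$x=(P+Q)+(P-Q)=(P+Q)+V\,f(K,c(n)).$$
Set $A=P+Q$ and $B=V$.

The descriptions at the leaves refer to nothing outside themselves, so they may be copied freely. Only functional nodes are placed above them, so the delay remains 2. Each entry of the table uses four or fewer subdescriptions, so the total size is $O(4^Hm^2)$.

At time $n$, each leaf value has $O((n+1)\log m)$ bits. The formulas above the leaves have polynomial size. Hence $A_n$ and $B_n$ have polynomially many bits and can be computed within the stated time. ∎

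### 6.4 Unpredictability

A *pseudorandom function family in $\mathrm{NC}^1$* consists of efficiently samplable keys $K$ and functions $f(K,\cdot):\{0,1\}^\lambda\to\{0,1\}^\lambda$ with two properties:

- The output bits are computed by efficiently constructible formulas of depth $O(\log\lambda)$.
- No probabilistic polynomial-time algorithm with oracle access distinguishes $f(K,\cdot)$ from a uniformly random function with non-negligible advantage.

We may assume that the formulas take $K$ as an input and do not otherwise depend on it. Indeed, a universal formula of depth $O(\log\lambda)$ can read the gates and leaves from an expanded key.

Naor and Reingold [14] construct such families, even in $\mathrm{TC}^0$, assuming either that factoring Blum integers is hard or that the decisional Diffie–Hellman problem is hard. A construction from ring learning with errors is given in [1].

**Theorem 12** [UNPREDICTABILITY] Suppose a pseudorandom function family in $\mathrm{NC}^1$ exists. In time polynomial in $\lambda$, one can construct a description of delay 2 over the positive integers with some initial values left blank, and sample a filling of the blanks by 1s and 2s, so that the following holds.

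Let $q$ be any polynomial, and let $E$ be any probabilistic polynomial-time extrapolator, even one given the unfilled description. The probability that at least one of the first $q(\lambda)$ guesses of $E$ is correct is negligible in $\lambda$.

PROOF: Apply Theorem 11 to the family with $m=\lambda$, and fill the blanks from a random key.

Given an oracle $g$, compute
$$x_n=A_n+B_n\,g(c(n))\qquad\text{for } n<q(\lambda).$$
Run $E$ on these values, and accept if some guess is correct. This test takes polynomial time.

If $g=f(K,\cdot)$, the values are exactly those of the filled description.

Suppose instead that $g$ is uniformly random. For large $\lambda$ we have $q(\lambda)<2^d$, so the points $c(n)$ are distinct. Since $B_n>0$, each $x_n$ is uniform on $2^\lambda$ values, even given the earlier terms. The test then accepts with probability at most $q(\lambda)2^{-\lambda}$.

By pseudorandomness, the two acceptance probabilities differ negligibly. ∎

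In particular, no polynomial-time extrapolator has a polynomial mistake bound at delay 2, even in expectation. If the family is secure against time $2^{\lambda^\delta}$ for some $\delta>0$, the same proof excludes extrapolators running in time $2^{N^{o(1)}}$. Under that assumption the quasi-polynomial guarantee of Theorem 8(b) is also unattainable over the naturals, at every delay $k\ge2$.

The obstacle is computational only. The halving method on the keys makes at most $|K|$ mistakes on these streams. It can be run with an oracle for $\#\mathrm P$, so some complexity assumption is needed.

## 7 Summary

At delay 2, pairs, strings, lists and the naturals under addition can all be extrapolated in polynomial time with polynomially many mistakes. The naturals with multiplication cannot, unless factoring Blum integers is easy. This remains true when all feedback is linear, all equations are known, and only initial values equal to 1 or 2 are hidden. Since delay 1 yields only constant streams, the hardness occurs at the least possible delay.

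The results for strings have three limitations:

- The hypotheses are copy schemes rather than elementary descriptions, and we bound the number of mistakes rather than the time of the last one.
- For exponentially growing streams, the running time is polynomial because the examples are long. We make no claim for compressed examples.
- For delay 3 or more, we have not obtained polynomial time and polynomially many mistakes together in all cases. By Theorem 8(c), the remaining streams are those whose lengths grow polynomially, with a degree more than logarithmic in the size of the description. For them our algorithm needs quasi-polynomial time.
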